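# Near optimal configurations of the Gaussian spin glass on every graph, down to the critical field of the Bethe lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero temperature Gaussian spin glass in a uniform field $h$, on graphs of degree at most $z$, with $z$ large but fixed. Let $\lambda=(2/\pi)\sqrt z\,e^{-h^2/2z}$, fix $\eta>0$, and let $z\ge z_0(\eta)$. If $\lambda\le1-\eta$, then on every large connected graph the least energy needed to change a small fraction $d$ of the ground state is of order $d^2$ per spin. If $\lambda\ge1+\eta$, asymptotic essential uniqueness fails on the random regular graph. The field above which essential uniqueness holds on all connected graphs therefore satisfies $h^2=z\log(4z/\pi^2)+o(z)$, and to this accuracy the Bethe lattice is the worst graph. On the hypercubic lattice of connectivity $z$, under the first condition, any two ground states agree outside a set of density zero.

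## I. Introduction

A random optimization problem has *asymptotic essential uniqueness* (AEU) if every configuration of nearly optimal energy density is close to the optimum [1]. Aldous and Percus [2] proposed to classify such problems by the exponent $\alpha$ in the law $\Delta E/N\propto d^\alpha$, which relates excess energy to distance. The value $\alpha=2$ has been proved for a dynamic programming problem [3].

Pagnani, Parisi and Ratiéville [4] studied this question by writing cavity equations for a system repelled from its own ground state, a device called $\varepsilon$-coupling. For the Gaussian spin glass on the Bethe lattice, their equations are consistent with AEU only above a critical field. They identified it with the zero temperature end of the de Almeida–Thouless (AT) line. The cavity theory of this point was developed further in [5,6].

The large connectivity form of that field is easy to guess. A cavity field $g$ is nearly Gaussian, with mean $h$ and variance $z$. A small perturbation crosses a link exactly when $|g|<|J|$. The mean number of such links at a site is then

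$$\lambda(z,h)=z\,\mathbb E[2|J|]\,\frac{e^{-h^2/2z}}{\sqrt{2\pi z}}=\frac2\pi\sqrt z\,e^{-h^2/2z},\tag{1}$$

and the transition should occur at $\lambda=1$.

Here we ask how far this picture extends beyond the Bethe lattice. For large $z$ we prove a quadratic lower bound on the excess energy on *every* connected graph, whatever its short loops, when $\lambda\le1-\eta$. We also prove that the constant $1$ cannot be improved.

The earlier rigorous results that we know for general graphs need much stronger fields. A spin with $\sum_j|J_{ij}|<h$ is frozen, and a percolation argument of the type of [7] then applies when $h$ is of order $z$. Gamarnik, Goldberg and Weber [8] prove zero temperature decay of correlations on arbitrary graphs, for independent random fields of strength at least of order $z^2$. Replica symmetry up to the AT line is now known for the Sherrington–Kirkpatrick model [9]. Recent work on the Edwards–Anderson model in large dimension concerns the free energy [10] and local overlaps [11] at positive temperature.

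Our starting point is the exact cavity recursion of [8], which follows Weitz [12]. We apply it to intervals of fields, as Perrupato et al. [6] do on the Bethe lattice. We then expose chains of influence one after another, in a way reminiscent of Wilson's algorithm [13]. This retains the constant in (1) despite the rare regions where correlations are strong. The converse uses exchangeability of cavity variables, as in [14]. It also uses the two-copy test of [4], known in probability as bivariate uniqueness [15].

Section II defines the model, states the results and treats arbitrary graphs. Section III proves the converse on the Bethe lattice. Section IV lists what remains open.

## II. The Gaussian spin glass on an arbitrary graph

### A. The model

Let $G$ be a connected simple graph with $N$ vertices, all of degree at most $z$. The couplings are independent standard Gaussians, $h\ge0$, and

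$$H(\sigma)=-\sum_{\langle ij\rangle}J_{ij}\sigma_i\sigma_j-h\sum_i\sigma_i .$$

Let $\sigma^*$ be a ground state, and write $|\sigma-\sigma'|$ for the Hamming distance. Define

$$\Delta E(d)=\min\{H(\sigma)-H(\sigma^*):|\sigma-\sigma^*|\ge dN\}.$$

A sequence of graphs has AEU if for each $d\in(0,1]$ there is $c>0$ such that $\Delta E(d)\ge cN$ with probability tending to one.

For every $\eta\in(0,1/2)$ there is $z_0(\eta)$ such that the following three statements hold for all $z\ge z_0(\eta)$.

**Theorem 1.** *Let $\lambda(z,h)\le1-\eta$. There are $c,C,d_0>0$, depending only on $\eta,z,h$, with the following property. For any sequence of connected graphs of degree at most $z$ with $N\to\infty$, and any fixed $d\in(0,d_0]$, with probability tending to one*
$$c\,d^2\le\Delta E(d)/N\le C\,d^2 .$$
*In particular AEU holds.*

**Theorem 2.** *Let $z=2D$ and $\lambda(z,h)\le1-\eta$. Almost surely, any two ground states on $\mathbb Z^D$ differ at no more than $CR^{D-1}$ sites of $[-R,R]^D$, for all large $R$. Here $C=C(\eta,z)$, and a ground state is a configuration whose energy no finite flip lowers.*

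**Theorem 3.** *Let $\lambda(z,h)\ge1+\eta$. The uniformly random $z$-regular graph has AEU along no sequence of sizes $N\to\infty$.*

Let $h_*(z)$ be the least field above which all sequences of connected graphs of degree at most $z$ have AEU. Random regular graphs are connected with probability tending to one, so Theorems 1 and 3 give

$$h_*(z)^2=z\log(4z/\pi^2)+o(z).\tag{2}$$

The same formula holds if only random regular graphs are considered.

It will be convenient to use also

$$\Gamma(d)=\min\{H(\sigma)+H(\sigma')-2H(\sigma^*):|\sigma-\sigma'|\ge dN\}.$$

It satisfies $\Delta E(d/2)\le\Gamma(d)\le\Delta E(d)$. It is Lipschitz in the couplings with constant $O(\sqrt N)$, so $\Gamma(d)/N$ concentrates around its mean.

For the rest of Sec. II assume $\lambda(z,h)\le1-\eta$. Until Sec. II E, constants may depend on $\eta$ only, and $o(1)$ refers to $z\to\infty$. Put

$$W=z^{0.48},\qquad L=\lceil\log z\rceil,\qquad\theta=\tfrac12e^{-L^8}.$$

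Define $h_0\le h$ by $\lambda(z,h_0)=1-\eta$. Let $\rho_0$ be the $\mathcal N(0,z)$ density at $h_0$, so that $z\rho_0\mathbb E[2|J|]=1-\eta$. Since $h_0^2=z\log z+O(z)$ and $Wh_0/z\to0$, a centered Gaussian $Y$ of variance between $1$ and $z$ satisfies

$$\text{density of }Y\le(1+o(1))\rho_0\ \text{ on }(-\infty,y_*],\qquad\mathbb P(Y\le y_*)\le z^{-1/2},\tag{3}$$

where $y_*=-h_0+2W$.

### B. Soft and hard spins

Let $a_i=h+\sum_jJ_{ij}$. Call $i$ *soft* if $|a_i|\le W$, and *hard* otherwise. Put $\chi_i=0$ if $a_i>W$, $\chi_i=1$ if $i$ is soft, and $\chi_i=2$ if $a_i<-W$. Define

$$\ell_i=\Big|\sum_jJ_{ij}\chi_j\Big|+\sum_{j\text{ soft}}|J_{ij}| .$$

Call $i$ *good* if $\ell_i\le(1-\eta/2)W$ and all $|J_{ij}|\le z^{0.1}$, and *bad* otherwise. These events are independent for vertices at mutual distances at least $4$.

We use Finner's inequality [16] in the following form. If the $F_i\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod F_i\le\prod(\mathbb EF_i^2)^{1/2}$.

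**Lemma 1.** *A vertex is bad with probability at most $\exp(-z^{1/6})$.*

*Proof.* Some $|J_{ij}|$ exceeds $z^{0.1}$ with probability at most $2ze^{-z^{0.2}/2}$. Otherwise $\ell_i=\max_\pm\sum_jw_j^\pm$, where

$$w_j^\pm=\big(\pm J_{ij}\chi_j+|J_{ij}|1_{j\text{ soft}}\big)1_{|J_{ij}|\le z^{0.1}} .$$

On the truncated range, (3) shows that $\mathbb E[\chi_j\mid J_{ij}]$ is $3\rho_0$-Lipschitz in $J_{ij}$. It also gives $\mathbb P(j\text{ soft}\mid J_{ij})\le(1+o(1))2W\rho_0$. Hence

$$\sum_j\mathbb Ew_j^\pm\le(1-\eta+o(1))W,\qquad\sum_j\mathbb E(w_j^\pm)^2\le4z^{1/2}.$$

Each $w_j^\pm$ depends only on the couplings at $j$. Take $s=z^{-0.1}/4$, so that $|2sw_j^\pm|\le1$. Finner's inequality gives

$$\mathbb E\exp\Big(s\sum_jw_j^\pm\Big)\le\exp\big(s(1-\eta+o(1))W+z^{0.3}\big).$$

So $\sum_jw_j^\pm>(1-\eta/2)W$ has probability at most $\exp(-cz^{0.38})$. ∎

For a vertex set $X$, call $\sigma$ *$X$-optimal* if, for some fields $|\zeta_i|\le\theta$, it minimizes $H-\sum_i\zeta_i\sigma_i$ among the configurations that agree with it on $X$. Let $B$ be the set of hard vertices with $\sigma_i\ne\operatorname{sign}a_i$. The local field is

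$$h+\sum_jJ_{ij}\sigma_j=a_i-\sum_jJ_{ij}\chi_j+\sum_{j\text{ soft}}J_{ij}\sigma_j+2\sum_{j\in B}J_{ij}\sigma_j .$$

If $\sigma$ is $X$-optimal and $i\in B\setminus X$ is good, stability under flipping $i$ gives

$$\sigma_i\sum_{j\in B}J_{ij}\sigma_j\ge\tfrac12(|a_i|-\ell_i-\theta)\ge\eta|a_i|/8 .\tag{4}$$

In particular $i$ has at least $z^{1/3}$ neighbors in $B$.

For $I\subset P$, say that $P$ *supports* $I$ if the vertices of $I$ are hard and there are signs on $P$ with $\sigma_i\sum_{j\in P}J_{ij}\sigma_j\ge\eta|a_i|/8$ for all $i\in I$. Fix a vertex $v_*$ and define two events.

- $\mathcal A_t$: some connected set of $t$ vertices containing $v_*$ includes at least $t/(12L^8)$ bad vertices at mutual distances at least $4$.
- $\mathcal B_t$: some connected set $T\ni v_*$ of $t$ vertices has subsets $I\subset P$ such that $P$ supports $I$ and $|T\setminus I|\le t/L$.

**Lemma 2.** *Each of $\mathcal A_t$ and $\mathcal B_t$ has probability at most $e^{-t}$.*

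*Proof.* At most $(ez)^t$ subtrees of $G$ have $t$ vertices and contain $v_*$. Lemma 1 therefore gives

$$\mathbb P(\mathcal A_t)\le(2ez)^t\exp\big(-z^{1/6}t/(12L^8)\big)\le e^{-t}.$$

For $\mathcal B_t$, fix $I$, $P$ and the signs. Let $p_i$ be the probability of the condition at $i\in I$. It vanishes unless the number $\deg_P(i)$ of neighbors of $i$ in $P$ is positive. Put $x=z/\deg_P(i)$. Separating the cases $|a_i|\ge h_0/10$ and $W<|a_i|<h_0/10$, Gaussian tail bounds give

$$p_i\le z^{-cx}+\min\{z^{-0.4},\exp(-cxz^{-0.04})\}.$$

Use the first term of the minimum when $x\le z^{0.1}$, and the second otherwise. This gives $p_i\le(\gamma/x)^2$ for all $1\le x\le z$, with $\gamma=o(1)$. By Finner's inequality,

$$\mathbb P(P\text{ supports }I)\le2^{|P|}\prod_{i\in I}\frac{\gamma\deg_P(i)}z .$$

To sum this bound we use a count in the spirit of [17]:

$$\sum_{T}\prod_{i\in T}(1+\deg_T(i))\le(8ez)^t,\tag{5}$$

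where $T$ runs over connected sets of size $t$ containing $v_*$. The product counts the maps that send each vertex of $T$ to itself or to a neighbor in $T$. Delete one arc from each cycle of such a map, and extend the remaining forest to a spanning tree. Given the tree, there are at most $2^t$ forests. For a component with $r$ vertices there are at most $r^2\le4^r$ choices of the deleted arc. This proves (5).

Consequently $\mathbb P(\mathcal B_t)\le4^t(\gamma/z)^{t-t/L}(8ez)^t\le(32e^2\sqrt\gamma)^t\le e^{-t}$. ∎

### C. The cavity equations with held spins

Let $K$ be a set of *held* vertices, whose spins may take any values. Call $\sigma$ *$K$-admissible* if:

- $\sigma_i=\operatorname{sign}a_i$ at every hard $i\notin K$;
- for some $|\zeta_i|\le\theta$, it minimizes $H-\sum_i\zeta_i\sigma_i$ with respect to the soft spins outside $K$.

Let $U(K)$ consist of $K$ and of all vertices at which two $K$-admissible configurations differ. This set increases with $K$.

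Let $F$ be the set of soft vertices outside $K$. A vertex $i\in F$ feels the field

$$b_i=h+\sum_{j\text{ hard},\ j\notin K}J_{ij}\operatorname{sign}a_j .$$

In the next lemma $F$, $K$ and the couplings among them are fixed, and the $b_i$ are free real variables. Fix an order of the vertices, and write

$$\Lambda(g,J)=\tfrac12\big(|g+J|-|g-J|\big).$$

**Lemma 3.** *One can assign to every $v\in U(K)\setminus K$ a self-avoiding path from $v$, called its $K$-chain. The chain runs in $F$, and either steps into $K$ or stops at a vertex of $F$. For every path $(v_0,\dots,v_r)$ with $v_0=v$, and all other fields fixed:*

1. *the values of $(b_{v_0},\dots,b_{v_{r-1}})$ for which the chain begins with this path have Lebesgue measure at most $\prod_{s=1}^r2|J_{v_{s-1}v_s}|$;*
2. *the values of $(b_{v_0},\dots,b_{v_r})$ for which it follows this path and stops at $v_r$ have measure at most $2\theta$ times that product.*

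*Proof.* Fix $\zeta$ and the spins on $K$. Let $g_i(F,b)$ be half the difference between the least energies with $\sigma_i=-1$ and with $\sigma_i=+1$. Remove $i$, and reverse the fields it exerts on its neighbors one at a time. The resulting telescoping sum is the recursion of [8]:

$$g_i(F,b)=b_i+\zeta_i+\sum_{j\in K}J_{ij}\sigma_j+\sum_{j\in F,\,j\sim i}\Lambda\big(g_j(F\setminus i,b^{(j)}),J_{ij}\big).$$

Here $b^{(j)}$ adds $J_{il}$ to $b_l$ for the neighbors $l<j$ of $i$, and subtracts it for $l>j$. For all $\zeta$ and all held spins, $g_i$ therefore lies in the interval defined recursively by

$$\mathcal I_i(F,b)=b_i+[-\theta,\theta]+\sum_{j\in K}\big[-|J_{ij}|,|J_{ij}|\big]+\sum_{j\in F,\,j\sim i}\Lambda\big(\mathcal I_j(F\setminus i,b^{(j)}),J_{ij}\big).$$

Cut $\mathcal I_i$ into consecutive translates of the summands of positive length, in a fixed order. Label its points as follows, breaking ties by that order.

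- The piece coming from $[-\theta,\theta]$ has the label "stop at $i$".
- The piece coming from $j\in K$ has the label $(i,j)$.
- The piece coming from $j\in F$ is an isometric copy of $\mathcal I_j\cap[-|J_{ij}|,|J_{ij}|]$. Each point inherits its label from $\mathcal I_j$, with $i$ prefixed.

If $v\in U(K)\setminus K$, then $0\in\mathcal I_v$. The label of $0$ is the chain.

Follow the recursion along the given path. At $v_s$ the current field is $b'_s=b_{v_s}+\text{const}$. Let $A_s$ be the set of points of the current interval whose label begins with $(v_s,\dots,v_r)$, translated by $-b'_s$. This set does not depend on $b_{v_0},\dots,b_{v_s}$. With $J=J_{v_{s-1}v_s}$,

$$\int|A_{s-1}|\,db_{v_s}=\int\big|(A_s+b'_s)\cap[-|J|,|J|]\big|\,db_{v_s}=2|J|\,|A_s| .$$

The chain begins with the path only if $-b_{v_0}\in A_0$, and $|A_{r-1}|\le2|J_{v_{r-1}v_r}|$. Integrating in the order $b_{v_0},b_{v_1},\dots$ proves (1). For (2), use the labels that stop at $v_r$, and end with $|A_r|=2\theta$. ∎

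We need a joint estimate for several chains. A *pattern* consists of a vertex set $Q$ and edge-disjoint self-avoiding paths $\gamma_1,\dots,\gamma_q$, some of them marked as stopped. Let $K$ be the set of vertices within distance $L^4$ of $Q$. Let $I_p$ be the vertex set of $\gamma_p$, with its last vertex omitted unless $\gamma_p$ is stopped. We require the $I_p$ to be disjoint, with no vertex in or adjacent to $K$. Put

$$I=\bigcup_pI_p,\qquad K_p=K\cup I_1\cup\dots\cup I_{p-1}.$$

The pattern *occurs* if all vertices of $I$ are soft and good, and each $\gamma_p$ is an initial segment of the $K_p$-chain of its first vertex. If $\gamma_p$ is marked, that chain must stop at the end of $\gamma_p$.

**Lemma 4.** *A pattern with $|I|=t$ and $\nu$ stopped paths occurs with probability at most*
$$\Big(\frac{1-\eta/2}{z}\Big)^te^{-\nu L^8}.$$

*Proof.* Fix the values of $\chi_j$ for $j\notin K\cup I$, and let $R$ be the set of these vertices with $\chi_j=0$. Condition on all couplings except those between $I$ and $R$. The requirement $\chi_j=0$ on $R$ is an increasing event $\mathcal E$ in the remaining couplings. The other prescribed values do not depend on them.

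For $i\in I$ let $Y_i=\sum_{j\in R}J_{ij}$. These variables are independent Gaussians. If the pattern occurs, then

$$Y_i=a_i-h-\sum_{j:\chi_j>0}J_{ij}\le W-h+\ell_i/2\le y_* .$$

We may therefore assume that each $Y_i$ has variance at least one. We may also assume that no path uses an edge into $R$, since chains never do.

The field $b_i$, for $i\in I$, equals $Y_i$ plus a constant. All other data in Lemma 3 are fixed by the conditioning. The condition on $\gamma_p$ does not involve the fields on $I_1,\dots,I_{p-1}$, because those spins are held. Integrate first over the fields on $I_1$, then over those on $I_2$, and so on. By Lemma 3, the vector $Y$ is confined to a subset of $(-\infty,y_*]^I$ of Lebesgue measure at most

$$V=(2\theta)^\nu\prod_e2|J_e|,$$

where $e$ runs over the $t-\nu$ edges of the paths.

Given $Y$, each remaining coupling at $i$ is a positive multiple of $Y_i$ plus a term independent of $Y$. Hence $f(y)=\mathbb P(\mathcal E\mid Y=y)$ is increasing. By (3), on $(-\infty,y_*]^I$ we have

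$$f(y)\le f(y_*,\dots,y_*)\le(1-z^{-1/2})^{-t}\,\mathbb P(\mathcal E).$$

The conditional probability that $\mathcal E$ holds and the pattern occurs is thus at most $((1+o(1))\rho_0)^t\,V\,\mathbb P(\mathcal E)$. Sum over the values of $\chi$, and average $V$ over the couplings. The result follows because $\mathbb E[2|J|]>1$ and $z\rho_0\mathbb E[2|J|]=1-\eta$. ∎

### D. The size of an excitation

Let $X$ be nonempty and connected. For two $X$-optimal configurations, take the component of $X\cup\{i:\sigma_i\ne\sigma_i'\}$ that contains $X$. Let $M(X)$ be its largest possible size over all such pairs.

**Proposition 5.** *There are $\xi,C>0$, depending only on $\eta$ and $z$, such that*
$$\mathbb P(M(X)\ge m)\le Ce^{-\xi m}\qquad\text{for all }m\ge|X|/\xi .$$

*Proof.* Fix $v_*\in X$. Take two $X$-optimal configurations, with sets $B,B'$ as in Sec. II B. Both are admissible for $K_0=X\cup B\cup B'$. Let $S$ be the component of $U(K_0)$ that contains $X$. We show that if $S$ is large, then $\mathcal A_t$ or $\mathcal B_t$ holds for a large $t$, or an unlikely pattern occurs.

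*Step 1: held spins outside $S$ do not matter.* We claim that

$$S\subset U(K_0\cap S).\tag{6}$$

Let $\tau$ be $K_0$-admissible, with fields $\zeta$. Let $\tilde\tau$ be $(K_0\cap S)$-admissible with the same fields, and equal to $\tau$ on $K_0\cap S$. It is also $K_0$-admissible, so it agrees with $\tau$ on the outer boundary of $S$. The spins of $S\setminus K_0$ are soft, and on them the two configurations solve the same minimization problem. We may therefore replace $\tilde\tau$ by $\tau$ on $S$ without changing its energy. This proves (6).

*Step 2: covering the hard spins.* Let $Q_0$ be a maximal set of bad vertices of $S$ at mutual distances at least $4$. Put $Q_1=Q_0\cup X$ and $n_1=|Q_1|$. Let $B_r$ and $B_{>r}$ be the parts of $B\cap S$ at distance $r$, and more than $r$, from $Q_1$. For some $3\le r\le L^4$,

$$|B_r|\le n_1+|B_{>r}|/L^2 .\tag{7}$$

Otherwise $|B_{>3}|\le L^2z^3n_1$, and $|B_{>r}|$ decreases by a factor $1+L^{-2}$ at each step. This forces $|B_{L^4}|<n_1$, a contradiction.

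For this $r$ put $I'=B_{>r}$, and let $P'$ consist of $I'$ and its neighbors in $B$. Then $P'\subset B_r\cup B_{>r}$. The vertices of $I'$ are good and lie outside $X$. By (4), $P'$ supports $I'$.

Choose a maximal $Q'\subset I'$ whose closed neighborhoods in $P'$ are disjoint. Then

$$|P'|\ge z^{1/3}|Q'|.\tag{8}$$

Every vertex of $I'$ is within distance $2$ of $Q'$ inside $P'$, so every component of $P'$ meets $Q'$.

Construct $Q''$ from $B'$ in the same way, and put $Q=Q_1\cup Q'\cup Q''$. The $L^4$-neighborhood $K$ of $Q$ contains $K_0\cap S$ and all bad vertices of $S$. By (6), $S\subset U(K)$.

*Step 3: covering the soft spins.* Start with $K$ held, and scan $S$ in the fixed order. When a vertex is at distance more than $L^6$ from the current held set, follow its chain for that set. Cut the chain at its first vertex that is held, adjacent to $K$, or bad. If there is none, the chain stops, and we mark it. Add the resulting set $I_p$ to the held set and continue.

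This produces a pattern that occurs. Let $t=|I|$, and let $\nu$ be the number of stopped paths. The edges of the paths form a forest. Indeed, each path ends where it stops, or on an earlier $I_p$, or at a vertex that never belongs to $I$.

All of $S$ is within distance $2L^6$ of $Q\cup I$. Hence

$$|S|\le(|Q|+t)\,z^{3L^6}.\tag{9}$$

Call an unmarked path *attached* if it ends within distance $4$ of the set held at that time. It has at least $L^6/2$ edges, so there are at most $2t/L^6$ attached paths. Every other unmarked path ends at a bad vertex. Let $Q_f$ be the set of these endpoints. Each is adjacent to a vertex that is held from then on, so the points of $Q_0\cup Q_f$ are at mutual distances at least $4$. Put $n=|Q|+|Q_f|$.

Join the end of each attached path to $Q$ or to an earlier path, using at most $2L^4$ edges. Together with $Q$, this gives a graph with at most $n+\nu$ components, each of which meets $S$. Since $S$ is connected and lies within distance $2L^6$ of this graph, fewer than $n+\nu$ further paths of length at most $5L^6$ connect it.

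Extend the forest to a spanning tree and prune it. We obtain a tree $T$ that contains $Q$ and all the paths, and whose leaves are points of $Q$ or ends of paths. Its number of edges is at most

$$s=t+4t/L^2+5L^6(n+\nu).$$

*Step 4: counting patterns.* Fix $t,n,\nu$. The points of $Q$ and the ends of the paths number at most $p_0=4t/L^6+3n+2\nu$. Cut $T$ at these points and at its branch points. This gives at most $2p_0$ segments.

Root $T$ at $v_*$. The pattern is determined by the following data.

- The plane tree of segments, with labels. Each segment is labeled as lying outside the paths, or by its direction along them. Each node is labeled by whether it is in $Q$, starts a path, or is a stop. There are at most $C^{p_0}$ choices.
- The lengths of the segments. There are at most $\sum_{r\le2p_0}\binom{\lfloor s\rfloor}{r}\le(1+\eta/4)^s(4/\eta)^{2p_0}$ choices.
- The embedding in $G$. There are at most $z^s$ choices.

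The order of the paths need not be recorded, because it is the order of their first vertices. Each path is recovered by following the directions until they end or reach an earlier $I_p$.

Put $u=t+\nu L^8$. By Lemma 4, the probability that some pattern of this kind occurs is at most

$$C^{p_0}\big((1+\eta/4)z\big)^s\Big(\frac{1-\eta/2}z\Big)^te^{-\nu L^8}\le\exp\big(-\eta u/8+6L^7n\big).$$

Let $\mathcal C_u$ be the event that this happens for some $t,n,\nu$ with $t+\nu L^8=u\ge L^8n$. Then

$$\mathbb P(\mathcal C_u)\le(u+1)^2e^{-\eta u/16}.$$

*Step 5: conclusion.* Let $\xi_0=z^{-4L^6}$, and suppose that $|S|\ge m\ge|X|/\xi_0$.

If $u\ge L^8n$, then $\mathcal C_u$ holds, and (9) gives $u\ge\xi_0m$.

If $u<L^8n$, then $T$ has at most $3L^8n$ vertices, and (9) gives $n\ge4\xi_0m\ge4|X|$. So one of $Q_0\cup Q_f$, $Q'$ and $Q''$ has at least $n/4$ points.

- If it is $Q_0\cup Q_f$, then $\mathcal A_{|T|}$ holds, with $|T|\ge\xi_0m$.
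- If it is $Q'$, consider the connected set $T\cup P'$. By (8), its size $t'$ is at least $z^{1/3}n/4$. By (7), at most $3L^8n+n+t'/L^2\le t'/L$ of its vertices lie outside $I'$. So $\mathcal B_{t'}$ holds, with $t'\ge\xi_0m$. The case of $Q''$ is identical.

Sum the probabilities of the three families of events over all indices at least $\xi_0m$. The proposition follows with $\xi=\eta\xi_0/32$. ∎

### E. The $\varepsilon$-coupling method and the results

*Proof of Theorem 1.* For $0<\varepsilon\le\theta$, let $\tau$ minimize $H(\tau)+\varepsilon\sum_i\sigma_i^*\tau_i$. This is the repulsive coupling of [4]. Both $\tau$ and $\sigma^*$ are $X$-optimal for every $X$.

Consider a component of $\{i:\tau_i\ne\sigma^*_i\}$ with $m<N$ vertices. Flipping it in $\sigma^*$ costs at most $2\varepsilon m$. It has a boundary edge $e=\langle ij\rangle$, and the flip reverses $\sigma_i\sigma_j$.

The least cost of reversing $\sigma_i\sigma_j$ is $2|J_e-J_e^c|$, where $J_e^c$ depends only on the other couplings. Hence $|J_e-J_e^c|\le\varepsilon m$. Also $M(\{i,j\})\ge m$, and $M(\{i,j\})$ does not depend on $J_e$. These two conditions therefore hold together with probability at most $\varepsilon m\,\mathbb P(M(\{i,j\})\ge m)$. By Proposition 5,

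$$\mathbb E|\tau-\sigma^*|\le\varepsilon\sum_{\langle ij\rangle}\sum_mm^2\,\mathbb P(M(\{i,j\})\ge m)+N\,\mathbb P(M(\{v_*\})\ge N)\le C_1(\varepsilon N+1).$$

We may take $C_1\ge1/\theta$.

Optimality of $\tau$ gives $\Delta E(d)\ge2\varepsilon(dN-|\tau-\sigma^*|)$. With $\varepsilon=d/(2C_1)$ we obtain

$$\mathbb E\,\Delta E(d)\ge d^2N/(2C_1)-1 .$$

Now $\Delta E(d)\ge\Gamma(d)\ge\Delta E(d/2)$, and $\Gamma(d)/N$ concentrates. This proves the lower bound.

For the upper bound, choose a number of edges proportional to $N$, at mutual distances at least $5$. For such an edge $e=\langle ij\rangle$ and $y\le1$, consider the event that:

- every other coupling at a vertex within distance $1$ of $e$ is at most $1/z$ in absolute value;
- $0<\min(a_i,a_j)<y$.

These events are independent, and each has probability at least $c(z,h)\,y$. On such an event all other neighbors of $i$ and $j$ are positive in $\sigma^*$, and therefore so are $i$ and $j$. Flipping one of the two costs less than $2y$. Take $y$ to be a large multiple of $d$, and flip $\lceil dN\rceil$ such spins. This gives $\Delta E(d)\le Cd^2N$ with probability tending to one. ∎

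*Proof of Theorem 2.* Let $G$ be the box, and let $X$ be its inner boundary, which is connected. The restrictions of two ground states to $G$ are $X$-optimal.

A component of their disagreement set that avoids $X$ could be flipped at zero cost. Almost surely no finite set has this property. Thus the two states differ at no more than $M(X)$ sites of the box. By Proposition 5 and the Borel–Cantelli lemma, $M(X)\le|X|/\xi$ for all large $R$. ∎

## III. The Gaussian spin glass on the Bethe lattice

We now prove Theorem 3. For $h=0$ it follows from spin reversal symmetry, so let $h>0$. Put $k=z-1$.

We work in the pairing model, in which each vertex has $z$ half-edges and these are matched uniformly. Switching two edges changes the coupling average of $\Gamma(d)$ by $O(1)$. By Azuma's inequality, $\Gamma(d)/N$ therefore concentrates over the graph as well. The graph is simple with probability bounded below, so AEU in this model is equivalent to AEU for the uniform simple graph.

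We assume AEU along some sequence of sizes. From it we derive cavity equations with a solution near the diagonal. We then show that no such solution exists.

### A. The cavity equations for two coupled systems

Let $J'=J$ with probability $1-\delta$, and otherwise let $J'$ be an independent Gaussian. Consider laws $\pi$ on $\mathbb R^2$ that are fixed by

$$g=h+\sum_{l=1}^k\Lambda(g_l,J_l),\qquad g'=h+\sum_{l=1}^k\Lambda(g_l',J_l').\tag{10}$$

The pairs $(g_l,g_l')$ have law $\pi$, and all pairs of fields and of couplings on the right are independent.

**Lemma 6.** *If AEU holds, then (10) has fixed points $\pi_\delta$, for $\delta>0$, under which $g-g'\to0$ in probability as $\delta\to0$.*

*Proof.* A *cavity graph* has $N$ or $N-1$ vertices and a fixed number of uniformly chosen, labeled, unmatched half-edges, called legs. The other half-edges are matched uniformly. It can be obtained from the pairing model by changing $O(1)$ edges. So it inherits AEU, with constants that do not depend on the number of legs.

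Let $\Phi(t)$ be minus the ground state energy when fields $t_l$ act at the legs. As a function of $t_1$ it equals $|g_1+t_1|$ plus a constant. This defines the cavity field $g_1$. It is tight, being bounded by the sum of the other fields and couplings at its vertex in absolute value.

*Step 1: cavity fields are stable.* Compare two systems on the same cavity graph. They have couplings $J$ and $J'$, and arbitrary fixed fields on the legs other than leg 1. We claim that their cavity fields satisfy

$$g_1-g_1'\to0\quad\text{in probability, as }N\to\infty\text{ and then }\delta\to0.\tag{11}$$

We also claim this as $N\to\infty$ with $\delta=0$. The rate in $\delta$ will not depend on the number of legs.

Fix $y>0$ and an integer $r$ with $rh>y+1$. Give leg 1 the same field $t_1$ in both systems, a standard Gaussian conditioned on $|t_1|\le y$. By AEU, the two ground states differ in a vanishing fraction of spins in the stated limit.

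Choose a uniform directed edge $(p,q_1)$, and continue it by a random non-backtracking walk $q_1,\dots,q_r$. Call the walk a *probe* if:

- its vertices are distinct, and the $q_i$ carry no legs;
- no coupling at the $q_i$ was resampled;
- $|J_{pq_1}|\le y$, and each $J_{q_iq_{i+1}}>y+1$;
- all other couplings at the $q_i$ are at most $1/(zr)$ in absolute value.

In a probe all the $q_i$ are positive in both ground states. Thus $J_{pq_1}$ acts on $p$ as a field.

By the law of large numbers, the conditional probability of a probe, given the two systems, converges in probability to a constant. This constant is bounded below for $\delta\le1/2$. Given a probe, the two spins at $p$ therefore agree with probability tending to one.

Now exchange leg 1 with the half-edge at $p$ leading to $q_1$, and exchange $t_1$ with $J_{pq_1}$. This preserves the law conditioned on a probe, and leaves the ground states unchanged. Hence, given a probe, the two spins at leg 1 agree with probability tending to one. The conditioning can be removed, since the conditional probability of a probe is asymptotically constant.

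These spins disagree whenever $-t_1$ lies strictly between $g_1$ and $g'_1$. Since $y$ is arbitrary, (11) follows.

*Step 2: additivity.* With $\delta=0$, (11) says that a cavity field is asymptotically unaffected by the fields on the other legs. From now on, define all cavity fields with those other fields equal to zero. Switching on the $t_l$ one at a time gives

$$\Phi(t)-\Phi(0)-\sum_l\big(|g_l+t_l|-|g_l|\big)\to0\tag{12}$$

in probability. This holds for each fixed $t$, and hence for independent random $t$.

*Step 3: the fixed point.* Take $N$ vertices and an even number $m$ of legs. Let $G_l=(g_l,g_l')$ be the cavity fields for $J$ and $J'$.

Remove the vertex carrying leg 1. Outside an event of vanishing probability, this creates $k$ new legs. The result is a cavity graph independent of the $k$ removed pairs of couplings. Let $\hat G_1,\dots,\hat G_k$ be the fields at the new legs.

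Apply (12) in this smaller graph. It shows that, up to errors vanishing in probability, $G_1$ is given by (10) with inputs $\hat G_l$, and the fields at legs $2,\dots,m$ are unchanged.

Pass to subsequential limits in law, first as $N\to\infty$ and then as $m\to\infty$. Both $(G_1,G_2,\dots)$ and $(\hat G_1,\dots,\hat G_k,G_2,G_3,\dots)$ are exchangeable. By de Finetti's theorem, each is i.i.d. given the limiting empirical law $\pi$ of $G_2,G_3,\dots$ Hence $\pi$ is almost surely a fixed point of (10).

By (11), the mean of $\int\min(|g-g'|,1)\,d\pi$ tends to zero with $\delta$. Choose for $\pi_\delta$ a realization that does not exceed this mean. ∎

### B. The instability below the AT point

Choose $\kappa>0$, depending only on $\eta$, so small that $\psi(x)=1-e^{-x^2/\kappa^4}$ satisfies

$$(1+\eta)\,\psi(\kappa)\,\frac{\mathbb E(|J|-\kappa)_+}{\mathbb E|J|}>1+\frac\eta2 .\tag{13}$$

**Lemma 7.** *Let $\lambda(z,h)\ge1+\eta$ and $h>0$, with $z$ large. There is $c>0$ such that, for all small $\delta>0$, every fixed point of (10) has $\mathbb E\psi(g-g')\ge c/z$.*

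*Proof.* We may assume that $\delta\le1/z$ and $\mathbb P(|g-g'|>1)\le1/z$. Let $\rho$ be the $\mathcal N(0,z)$ density at $h$. Note that $h^2\le z\log z$.

*The cavity fields are large.* Since $g-h$ is symmetric, there is a largest $s\in(0,1]$ with $\mathbb P(|g|\ge s)\ge1/2$. Each summand of $g$ in (10) is symmetric, and has absolute value at least $s$ with probability at least $1/7$.

The Littlewood–Offord bound [18] says that a sum of $n$ terms of size at least $s$, with independent uniform signs, falls in a given interval of length $s$ with probability $O(n^{-1/2})$. Hence

$$\mathbb P(|g|\le y)\le C(1+y/s)/\sqrt z .$$

Taking $y=2s$ shows that $s=1$. Thus $\mathbb P(|g|\le L+1)\le z^{-0.4}$.

*Differences add.* Put

$$\Delta_l=\big(\Lambda(g_l,J_l)-\Lambda(g_l',J_l')\big)1_{|J_l|\le L},\qquad\mu=\mathbb E\psi(\Delta_1),\qquad\Psi=\psi\Big(\sum_l\Delta_l\Big).$$

The $\Delta_l$ are symmetric, and $\mu>0$ because $\delta>0$.

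Write $\psi(x)=\mathbb E_\omega(1-\cos\omega x)$, with $\omega$ Gaussian. The characteristic function $\varphi$ of $\Delta_1$ is real, and $1-\varphi(\omega)\le C(1+\omega^2)\mu$. Since $1-\varphi^k\ge k(1-\varphi)-k^2(1-\varphi)^2$,

$$\mathbb E\Psi\ge k\mu-Ck^2\mu^2 .\tag{14}$$

The same representation gives $\Psi\le k\sum_l\psi(\Delta_l)$. So if an event has conditional probability at most $z^{-10}$ given any one input with $\Delta_l\ne0$, it contributes at most $z^{-8}\mu$ to $\mathbb E\Psi$.

*Most inputs are Gaussian.* Call input $l$ *saturated* if $|g_l|>L+1$, $|g_l-g_l'|\le1$, and $J_l$ was not resampled. Such an input has $\Delta_l=0$. Put

$$Z=\sum_{l\text{ saturated}}J_l\operatorname{sign}g_l,\qquad V=\sum_{l\text{ not saturated}}\Lambda(g_l,J_l)1_{|J_l|\le L}.$$

If all $|J_l|\le L$, then $g=h+Z+V$ and $\psi(g-g')=\Psi$.

Consider the event that some $|J_l|>L$, or that more than $z^{0.7}$ inputs are unsaturated, or that $|V|>z^{0.4}$. By Gaussian tails and Bernstein's inequality, it satisfies the conditional bound $z^{-10}$ above.

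Given the unsaturated inputs, $\Psi$ and $V$ are fixed. The variable $Z$ is then Gaussian, with variance equal to the number of saturated inputs. When this number is at least $k-z^{0.7}$, the density of $Z$ within $2z^{0.4}$ of $-h$ is at least $(1-o(1))\rho$. Therefore, uniformly for $0\le y\le L$,

$$\mathbb E\big[\psi(g-g')1_{|g|\le y}\big]\ge(1-o(1))\,2y\rho\,\mathbb E\Psi-O(z^{-8})\mu .\tag{15}$$

*Differences cross a link.* If $J'=J$ and $|g|\le|J|-\kappa$, then

$$|\Lambda(g,J)-\Lambda(g',J)|\ge\min(|g-g'|,\kappa).$$

It follows that

$$\mu\ge(1-\delta)\,\psi(\kappa)\,\mathbb E\big[\psi(g-g')\,1_{|g|\le|J|-\kappa}\,1_{|J|\le L}\big].$$

Apply (15) with $y=|J|-\kappa$, then (13) and (14). For large $z$,

$$\mu\ge(1+\eta/3)\frac{\mathbb E\Psi}k-O(z^{-8})\mu\ge(1+\eta/4)\mu-Ck\mu^2 .$$

Since $\mu>0$, we obtain $\mu\ge c/z$. Finally $\mu\le\mathbb E\psi(g-g')+\delta$, because $\Lambda$ is $1$-Lipschitz in $g$. This proves the lemma after reducing $c$. ∎

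Lemmas 6 and 7 are incompatible. Hence AEU fails, and Theorem 3 is proved. ∎

## IV. Conclusions and perspectives

At large connectivity, the zero temperature transition of the Bethe lattice bounds that of every connected graph with the same maximal degree, to the accuracy of (2). For $\lambda\le1-\eta$, near optimal configurations obey the law $\Delta E/N\asymp d^2$ on all of them. For $\lambda\ge1+\eta$, the Bethe lattice itself rules out any such general bound.

Formula (2) is unchanged, to its accuracy, if $z$ is replaced by $k=z-1$. For $k=5$ it then gives $1.88$, close to the numerical value $1.86$ of [4]. Our proofs need a far larger connectivity and say nothing about that case.

Three questions remain open here. We do not know whether the Bethe lattice is exactly extremal at fixed $z$, even among graphs of large girth. Theorem 2 does not exclude ground states that differ along a set of density zero. Finally, we do not know whether the hypercubic lattice actually loses essential uniqueness for some $h>0$ with $\lambda>1$.
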